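# The Weights That Give Norm Convergence for Generalized Mixed Equilibrium Problems, Variational Inclusions and a Finite Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We delete the projection step from the shrinking projection method of Kumam, Jaiboon, Kumam and Singta (2010), and ask which parameters still give norm convergence from every starting point. We assume that the finite family is nonexpansive and that a common solution exists. For constant admissible parameters, the answer depends only on an explicit vector of effective weights. We then determine all possible sets of successful weights. In separable Hilbert spaces they are exactly the $G_\delta$ subsets of the open simplex, and in general Hilbert spaces they are arbitrary. For example, there are firmly nonexpansive mappings $T_1,T_2$ on $\ell^2$ with a common fixed point such that, for $0<t<1$, all orbits of $tT_1+(1-t)T_2$ converge in norm if and only if $t$ is irrational.

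## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Fix}(T)$ is the fixed point set of $T$. We use the following terms for mappings of $H$ into itself.

1. $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *quasi-nonexpansive* if this holds whenever $y\in\operatorname{Fix}(T)$.
2. $B$ is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$. When $\xi=1$, it is *firmly nonexpansive*.
3. An iteration or a differential equation is *norm convergent* if its solution converges in norm for every initial point. A mapping $S$ is norm convergent if the iteration $x_{n+1}=Sx_n$ is.

Let $M$ be maximal monotone, with resolvents $J_{M,\lambda}=(I+\lambda M)^{-1}$. Let $A,B:H\to H$ be $\beta$- and $\xi$-inverse-strongly monotone, respectively. The *variational inclusion problem* asks for a zero of $M+B$. Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for $x\in\operatorname{dom}\varphi$ with

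$$F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$

In 1999, Atsushiba and Takahashi [2] combined mappings $T_1,\dots,T_N$ by the recursion

$$U_0=I,\qquad U_i=\gamma_iT_iU_{i-1}+(1-\gamma_i)I,\qquad K=U_N.\tag{1.2}$$

This is often called the $W$-mapping. We keep the letter $K$ used in [1], and write $K_n$ when the coefficients are $\gamma_{n,1},\dots,\gamma_{n,N}$.

In 2010, Kumam et al. [1] approximated a common solution of the two problems above and of the equations $T_ix=x$. From $x_n$ they compute

$$\begin{gathered}
F(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Ax_n,y-u_n\rangle+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=J_{M,\delta_n}(u_n-\delta_nBu_n),\qquad v_n=J_{M,\lambda_n}(y_n-\lambda_nBy_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)K_nv_n.
\end{gathered}\tag{1.3}$$

They then enforce norm convergence by the shrinking projection of Takahashi et al. [3], which adds one constraint at every iteration.

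Since (1.3) has $N+4$ parameters, it is natural to ask whether they could be chosen so that the projection is unnecessary. *For fixed data, what can the set of parameters look like for which $x_{n+1}=z_n$ is norm convergent?*

This set can be empty. In 1975, Genel and Lindenstrauss [4] showed that an averaged iteration need not converge in norm. Baillon [5], Güler [6] and Hundal [7] did the same for gradient flows, the proximal point method and alternating projections. In 2004, Bauschke et al. [8] extended Hundal's example to averaged projections, and in 2026 Bauschke and Tung [9] gave a simpler family of examples.

In the other direction, norm convergence can sometimes be transferred between methods. The proximal point method and the continuous flow of one operator have the same convergence behavior when the steps lie in $\ell^2\setminus\ell^1$, or when the operator is a subdifferential and the steps are not summable; see [6] and [10, Section 8.3]. Contreras and Peypouquet [11] obtained equivalence results for forward-backward iterations. Baillon et al. [12] related under-relaxed compositions to the flow of the averaged operator as the relaxation tends to zero. To our knowledge, the dependence of norm convergence on the relative weights of several operators has not been studied.

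In this paper we answer the question for nonexpansive $T_i$. For constant parameters, Theorem 3.4 shows that only the direction of the vector

$$(r,\ \delta+\lambda,\ \gamma_1\gamma_2\cdots\gamma_N,\ \gamma_2\cdots\gamma_N,\ \dots,\ \gamma_N)\tag{1.4}$$

matters. No small steps are required. Our main result, Theorem 3.7, characterizes the possible sets of successful directions. They are the $G_\delta$ sets in separable Hilbert spaces, and all sets if nonseparable spaces are allowed. We also show that the weights are irrelevant when all the operators are subdifferentials, and that Theorem 3.4 fails for the Lipschitz quasi-nonexpansive mappings admitted in [1].

## 2. Preliminaries

The first two lemmas are classical; see [16].

**Lemma 2.1.** *A monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case $J_{M,\lambda}$ and $I-J_{M,\lambda}$ are firmly nonexpansive for all $\lambda>0$, and $M+B$ is maximal monotone for every monotone Lipschitz mapping $B:H\to H$.*

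**Lemma 2.2** (Baillon–Haddad). *If the gradient of a differentiable convex function on $H$ is $L$-Lipschitz, then it is $1/L$-inverse-strongly monotone.*

The next lemma follows from the Cauchy criterion. It holds for sequences as well.

**Lemma 2.3.** *Let $x:[0,\infty)\to H$. Suppose that for every $\varepsilon>0$ there is a function $y$ with a norm limit at infinity such that $\|x(t)-y(t)\|\le\varepsilon$ for all large $t$. Then $x(t)$ converges in norm.*

For the equilibrium problem we need only two assumptions:

- **(E1)** $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.
- **(E2)** For all $x\in H$ and $r>0$, some $z\in\operatorname{dom}\varphi$ satisfies $F(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

Assumption (E2) makes the first line of (1.3) solvable. Sufficient conditions are given in [17].

**Lemma 2.4.** *Assume (E1) and (E2). For $x\in\operatorname{dom}\varphi$ put*

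$$Ex=\{u\in H:F(x,y)+\varphi(y)-\varphi(x)\ge\langle u,y-x\rangle,\ \forall y\in C\},$$

*and put $Ex=\emptyset$ otherwise. Then $E$ is maximal monotone, the solutions of (1.1) are the zeros of $E+A$, and $u_n=J_{E,r_n}(x_n-r_nAx_n)$.*

*Proof.* Adding the defining inequalities at two points and using (E1) shows that $E$ is monotone. By (E2), $I+E$ is onto. The remaining assertions restate the definitions. □

## 3. Main Results

Let $\mathcal A_1,\dots,\mathcal A_m$ be maximal monotone operators with $\Theta=\bigcap_i\mathcal A_i^{-1}0\ne\emptyset$. Write $\mathbf 1_i$ for the unit vectors of $\mathbb R^m$, and put

$$|w|_1=\sum_i|w_i|,\qquad \Delta_m=\{w\in(0,\infty)^m:|w|_1=1\},$$

$$J_i=(I+\mathcal A_i)^{-1},\qquad D_i=I-J_i,\qquad D_w=\sum_iw_iD_i,\qquad\rho(y)=\max_i\|D_iy\|.$$

The set of *successful weights* is

$$\mathcal G=\mathcal G(\mathcal A_1,\dots,\mathcal A_m)=\{w\in\Delta_m:\ \dot y=-D_wy\text{ is norm convergent}\}.$$

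The equation has global solutions because $D_w$ is Lipschitz. For $p\in\Theta$ we have $\langle D_iy,y-p\rangle\ge\|D_iy\|^2$. Hence $\|y(t)-p\|$ is nonincreasing and

$$\int_{t_0}^\infty\rho(y(t))^2\,dt\le\frac{\|y(t_0)-p\|^2}{2\min_iw_i}.\tag{3.1}$$

In particular, any norm limit of a solution belongs to $\Theta$.

**Definition 3.1.** A mapping $S:H\to H$ *has weight* $w\in[0,\infty)^m$ *with constant* $L$ if there is a function $s:H\to[0,\infty)$ such that, for all $x,y\in H$,

$$\begin{gathered}\|x-Sx\|\le Ls(x),\\
\|Sx-y\|^2\le\|x-y\|^2-s(x)^2-2\langle D_wy,x-y\rangle+Ls(x)\rho(y).\end{gathered}\tag{3.2}$$

The last term in (3.2) is a product of a quantity at $x$ and a quantity at $y$. This will allow us to transfer convergence in both directions.

**Lemma 3.2.** *The identity has weight $0$, and the following rules hold.*

1. *If $\mathcal A_i=M+B$, with $M$ maximal monotone and $B$ $\xi$-inverse-strongly monotone, and $0<\lambda<2\xi$, then $J_{M,\lambda}(I-\lambda B)$ has weight $\lambda\mathbf 1_i$.*
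2. *If $S,S'$ have weights $w,w'$, then $S'S$ has weight $w+w'$.*
3. *A finite convex combination of mappings has the corresponding convex combination of their weights.*
4. *If $\mathcal A_i=I-T$ with $T$ nonexpansive, $U$ has weight $w$, and $0<\gamma<1$, then $\gamma TU+(1-\gamma)I$ has weight $\gamma(w+\mathbf 1_i)$.*
5. *If $\mathcal A_i=B$ is firmly nonexpansive, then the time-one map of $\dot z=-Bz$ has weight $\mathbf 1_i$.*

*The resulting constants stay bounded when the given constants and weights stay bounded and $\lambda,\gamma$ stay in compact subsets of their intervals.*

*Proof.* Fix $y$ and put $\bar y=J_iy$ and $v=D_iy$. Then $y=\bar y+v$, $v\in\mathcal A_i\bar y$ and $\|v\|\le\rho(y)$.

(1) Let $x'=J_{M,\lambda}(x-\lambda Bx)$ and $d=x-x'$. Then $d/\lambda-Bx\in Mx'$ and $v-B\bar y\in M\bar y$. Moreover,

$$\langle Bx-B\bar y,x'-\bar y\rangle\ge\xi\|Bx-B\bar y\|^2-\|Bx-B\bar y\|\,\|d\|\ge-\frac{\|d\|^2}{4\xi}.$$

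Monotonicity of $M$ therefore gives

$$\langle d,x'-\bar y\rangle\ge\lambda\langle v,x'-\bar y\rangle-\frac{\lambda}{4\xi}\|d\|^2.$$

Insert this into the identity $\|x'-y\|^2=\|x-y\|^2-\|d\|^2-2\langle d,x'-\bar y\rangle+2\langle d,v\rangle$, and use $x'-\bar y=x-y-d+v$. We obtain

$$\|x'-y\|^2\le\|x-y\|^2-\Big(1-\frac\lambda{2\xi}\Big)\|d\|^2-2\lambda\langle v,x-y\rangle+2(1+\lambda)\|d\|\rho(y).\tag{3.3}$$

Take $s(x)=(1-\lambda/(2\xi))^{1/2}\|d\|$. Note that (3.3) also holds for $\lambda=2\xi$.

(2) Add (3.2) for $S$ at $x$ and for $S'$ at $Sx$. Replacing $Sx$ by $x$ in the second inner product costs at most $2|w'|_1Ls(x)\rho(y)$. So the function $(s(x)^2+s'(Sx)^2)^{1/2}$ and the constant $L+L'+2|w'|_1L$ work.

(3) For coefficients $t_j$, use convexity of $\|\cdot\|^2$, the function $(\sum_jt_js_j^2)^{1/2}$ and the largest of the constants.

(4) Put $u=Ux$ and $h=\|Tu-x\|$, so that $\|u-Tu\|\le Ls(x)+h$. Apply (3.3) at $u$ with $M=0$, $B=I-T$, $\xi=1/2$ and $\lambda=1$, and then apply (3.2) to $U$. This gives

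$$\|Tu-y\|^2\le\|x-y\|^2-s(x)^2-2\langle D_{w+\mathbf 1_i}y,x-y\rangle+(7Ls(x)+4h)\rho(y).$$

We also have

$$\|\gamma Tu+(1-\gamma)x-y\|^2=\gamma\|Tu-y\|^2+(1-\gamma)\|x-y\|^2-\gamma(1-\gamma)h^2.$$

So the function $(\gamma s(x)^2+\gamma(1-\gamma)h^2)^{1/2}$ and the constant $7L+4(1-\gamma)^{-1/2}$ work.

(5) Let $z(0)=x$ and $s(x)^2=\int_0^1\|Bz(t)\|^2dt$. Then $\|z(t)-x\|\le s(x)$ on $[0,1]$. Since $v=B\bar y$,

$$\begin{aligned}\frac d{dt}\|z-y\|^2&\le-2\|Bz-v\|^2+2\langle Bz-v,v\rangle-2\langle v,z-y\rangle\\&\le-2\|Bz\|^2+6\|Bz\|\rho(y)-2\langle v,z-y\rangle.\end{aligned}$$

Integration gives (3.2) with $L=8$. □

The next proof compares a piecewise linear interpolant with a flow, as is done in error estimates for evolution equations [13]. It concludes by the almost-orbit argument described in [10].

**Lemma 3.3.** *Let $S_n$ have weight $w^n$ with a constant $L$ independent of $n$. Suppose that $w\in\Delta_m$, $\{\tau_n\}\subset[\tau_-,\tau_+]\subset(0,\infty)$ and*

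$$\sum_n|w^n-\tau_nw|_1^2<\infty.$$

*Then $x_{n+1}=S_nx_n$ is norm convergent if and only if $w\in\mathcal G$. In that case its limits belong to $\Theta$.*

*Proof.* Fix $p\in\Theta$ and $R\ge\|x_1-p\|$. Let $s_n$ be the value at $x_n$ of the function associated with $S_n$, and put $\eta_n=|w^n-\tau_nw|_1$. Taking $y=p$ in (3.2) gives $\|x_n-p\|\le R$ and $\sum_ns_n^2\le R^2$.

Choose times with $t_{n+1}=t_n+\tau_n$. Fix $k$, and let $y$ solve $\dot y=-D_wy$ with $y(t_k)=x_k$. For $n\ge k$ put $d_n=(x_n-x_{n+1})/\tau_n$, and put $x(t)=x_n-(t-t_n)d_n$ on $[t_n,t_{n+1}]$. Since $\|x_n-y(t)\|\le2R$, expanding (3.2) at $y=y(t)$ yields

$$-2\langle d_n-D_wy,x_n-y\rangle\le-\tau_n\|d_n\|^2+\frac{Ls_n+4R\eta_n}{\tau_-}\rho(y).$$

Put $\sigma_n=2Ls_n+(Ls_n+4R\eta_n)/\tau_-$. Using $\|D_wy\|\le\rho(y)$ and $\tau_n\|d_n\|\le Ls_n$, we get

$$\frac d{dt}\|x(t)-y(t)\|^2\le\big(2(t-t_n)-\tau_n\big)\|d_n\|^2+\sigma_n\rho(y(t)).$$

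The first term on the right has integral zero over $[t_n,t_{n+1}]$. Summing and applying the Cauchy–Schwarz inequality gives

$$\sup_{n\ge k}\|x_n-y(t_n)\|^2\le\Big(\tau_+\sum_{n\ge k}\sigma_n^2\Big)^{1/2}\Big(\int_{t_k}^\infty\rho(y(t))^2dt\Big)^{1/2}.\tag{3.4}$$

Suppose that $w\in\mathcal G$. Fix the sequence $\{x_n\}$ and let $k\to\infty$. The first factor in (3.4) tends to zero, and the second is bounded by (3.1). By Lemma 2.3, $\{x_n\}$ converges. Its limit is approximated by limits of solutions, so it lies in the closed set $\Theta$.

Conversely, suppose that the iteration is norm convergent. Fix a solution $y$ on $[0,\infty)$ and put $R=\|y(0)-p\|$. Apply (3.4) with $k=1$ and $x_1=y(t_1)$, and let $t_1\to\infty$. Now the first factor is bounded and the second tends to zero. Moreover, on each $[t_n,t_{n+1}]$,

$$\|y(t)-y(t_n)\|^2\le\tau_+\int_{t_1}^\infty\rho(y)^2.$$

By Lemma 2.3, $y$ converges. □

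We now apply this to the scheme of [1].

**Theorem 3.4.** *Assume (E1) and (E2). Let $M$ be maximal monotone, let $A,B:H\to H$ be $\beta$- and $\xi$-inverse-strongly monotone, and let $T_1,\dots,T_N:H\to H$ be nonexpansive. Suppose that the operators*

$$E+A,\quad M+B,\quad I-T_1,\ \dots,\ I-T_N$$

*have a common zero, and let $\mathcal G\subset\Delta_{N+2}$ be their set of successful weights. Assume that*

- (i) *$\{\alpha_n\}$ lies in a compact subset of $[0,1)$, and $\{\gamma_{n,i}\}$ lies in a compact subset of $(0,1)$;*
- (ii) *$\{\delta_n\}$ and $\{\lambda_n\}$ lie in a compact subset of $(0,2\xi)$;*
- (iii) *$\{r_n\}$ lies in a compact subset of $(0,2\beta)$.*

*Let $\pi^n$ be the vector (1.4) formed from the $n$th parameters, and call $\pi^n/|\pi^n|_1$ its effective weight. Suppose that*

$$\sum_n\Big|\frac{\pi^n}{|\pi^n|_1}-w\Big|_1^2<\infty\tag{3.5}$$

*for some $w\in\Delta_{N+2}$, as holds in particular for constant parameters. Then (1.3) with $x_{n+1}=z_n$ is norm convergent if and only if $w\in\mathcal G$. In that case its limits are common solutions.*

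*Proof.* The operators are maximal monotone by Lemmas 2.1 and 2.4. By Lemma 3.2(4) and induction, $K_n$ has weight $\sum_i\gamma_{n,i}\cdots\gamma_{n,N}\mathbf 1_{i+2}$. By Lemma 3.2(1)–(3), the mapping $x_n\mapsto z_n$ has weight $(1-\alpha_n)\pi^n$, with a constant independent of $n$. Apply Lemma 3.3 with $\tau_n=(1-\alpha_n)|\pi^n|_1$. □

**Corollary 3.5.** *Let $T_1,\dots,T_m:H\to H$ be firmly nonexpansive with a common fixed point, and let $w\in\Delta_m$. The following are equivalent:*

- (a) *$w\in\mathcal G(I-T_1,\dots,I-T_m)$;*
- (b) *$\sum_iw_iT_i$ is norm convergent;*
- (c) *$\dot z=-\sum_iw_i(I-T_i)z$ is norm convergent.*

*If $S$ is a finite composition, in any order, in which each $T_i$ has relative frequency $w_i$, then these are also equivalent to norm convergence of $S$.*

*Proof.* By Lemma 3.2(1) with $M=0$ and $\xi=\lambda=1$, the mapping $T_i$ has weight $\mathbf 1_i$. Lemmas 3.2 and 3.3 now give (a)⇔(b) and the last assertion.

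Next apply the same lemmas to the single firmly nonexpansive operator $B=\sum_iw_i(I-T_i)$. Both $I-B$ and the time-one map in (c) have weight $1$, so one is norm convergent exactly when the other is. Solutions in (c) have $\dot z\in L^2$, so convergence at integer times implies convergence. Thus (b)⇔(c). □

To show that the weights can matter, we need a divergent curve that is almost a gradient trajectory. Its shape follows the idea of [4, 5, 7]. The additional feature is an operator $Q$ that dominates the function but is square integrable along the curve.

**Lemma 3.6.** *Let $Q$ be the diagonal operator on $\ell^2$ with entries $\omega_k=\min\{1,2^{1-(k-1)^3}\}$, $k\ge1$, and put $\|x\|_Q=\langle Qx,x\rangle^{1/2}$. There are a convex function $f:\ell^2\to[0,\infty)$, a continuous piecewise linear curve $c:[0,\infty)\to\ell^2$ and an integrable function $\varepsilon\ge0$ such that:*

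1. *$\nabla f$ is $1$-Lipschitz, $f(\sigma x)=\sigma^2f(x)$ for $\sigma\ge0$, and $|\langle\nabla f(x),x'\rangle|\le\|x\|_Q\|x'\|_Q$;*
2. *$c(t)$ has nonnegative coordinates and does not converge in norm;*
3. *$-\langle\dot c(t),x-c(t)\rangle\le f(x)+\varepsilon(t)$ for almost every $t$ and all $x$;*
4. *$\int_0^\infty\big(f(c(t))+\|Qc(t)\|^2\big)\,dt<\infty$.*

*Proof.* Let $\{e_k\}$ be the standard basis. For $k^3\le j<(k+1)^3$ put

$$\theta_j=\frac{\pi}{2((k+1)^3-k^3)},\qquad\phi_j=(j-k^3)\theta_j,$$

$$a_j=\cos\phi_j\,e_k+\sin\phi_j\,e_{k+1},\qquad b_j=\sin(\phi_j+\theta_j)\,e_k-\cos(\phi_j+\theta_j)\,e_{k+1}.$$

Thus the $a_j$ run through the successive quarter circles from $e_k$ to $e_{k+1}$. These unit vectors satisfy

$$a_j=\cos\theta_j\,a_{j+1}+\sin\theta_j\,b_j,\qquad b_j\perp a_{j+1},\qquad\langle b_i,a_j\rangle\le0\quad(i<j).\tag{3.6}$$

For the last inequality, the inner product is $\sin(\phi_i+\theta_i-\phi_j)$ when $i,j$ belong to the same $k$. When $j$ belongs to a later $k$, the positive coordinate of $b_i$ is outside the support of $a_j$.

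Put $R_1=1$, $R_{j+1}=R_j\cos\theta_j$, $c_j=R_ja_j$ and $\ell_j=R_j\sin\theta_j$. Then $c_j-c_{j+1}=\ell_jb_j$. The sequence $\{\theta_j\}$ is nonincreasing and square summable, so $\inf_jR_j>0$. Let $c$ traverse the segments $[c_j,c_{j+1}]$ in order, the $j$th at constant speed in time $2^j$. Since $c_{k^3}=R_{k^3}e_k$, assertion (2) holds.

Writing $t_+=\max\{t,0\}$, define

$$f(x)=\frac12\sum_{j\ge1}2^{-j}\langle b_j,x\rangle_+^2,\qquad\text{so that}\qquad\nabla f(x)=\sum_{j\ge1}2^{-j}\langle b_j,x\rangle_+b_j.$$

For $k^3\le j<(k+1)^3$ we have $\langle b_j,x\rangle^2\le x_k^2+x_{k+1}^2$. Hence $\sum_j2^{-j}\langle b_j,x\rangle^2\le\|x\|_Q^2$, and (1) follows from the Cauchy–Schwarz inequality.

On the $j$th segment, $\dot c=-2^{-j}\ell_jb_j$ and $\langle b_j,c\rangle\ge0$. Therefore

$$-\langle\dot c,x-c\rangle\le2^{-j}\ell_j\langle b_j,x\rangle_+\le f(x)+2^{-j-1}\ell_j^2.$$

This proves (3), with $\int\varepsilon=\frac12\sum_j\ell_j^2<\infty$.

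On the same segment, (3.6) gives $\langle b_i,c\rangle\le0$ for $i<j$. For $i\ge j$ it gives

$$\langle b_i,c\rangle=\langle b_i,c-c_{i+1}\rangle\le(i-j+1)\theta_j.$$

So this segment contributes at most $\frac12\theta_j^2\sum_{h\ge0}2^{-h}(h+1)^2=6\theta_j^2$ to $\int f(c)$.

Finally, the segments with $k^3\le j<(k+1)^3$ take total time at most $2^{(k+1)^3}$, and $\|Qc\|\le\omega_k$ on them. Thus

$$\int_0^\infty\|Qc\|^2dt\le\sum_{k\ge1}2^{(k+1)^3+2-2(k-1)^3}<\infty.\qquad\square$$

We can now prove the main result.

**Theorem 3.7.** *Let $m\ge2$ and $\nu\ge1$.*

- (i) *If $H$ is separable and $\mathcal A_1,\dots,\mathcal A_m$ are maximal monotone with a common zero, then $\mathcal G(\mathcal A_1,\dots,\mathcal A_m)$ is a $G_\delta$ subset of $\Delta_m$.*
- (ii) *For every $G_\delta$ set $G\subset\Delta_m$ there are firmly nonexpansive mappings $T_1,\dots,T_m$ on $\ell^2$, with $\operatorname{Fix}(T_i)=\{0\}$ and $I-T_i$ $\nu$-inverse-strongly monotone, such that*

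$$\mathcal G(I-T_1,\dots,I-T_m)=\Big\{w\in\Delta_m:\sum_iw_iT_i\text{ is norm convergent}\Big\}=G.$$

- (iii) *For an arbitrary set $G\subset\Delta_m$, the conclusion of (ii) holds on a Hilbert space of dimension at most the continuum.*

*Proof.* There are six steps. Steps 2–5 treat the case $G=\Delta_m\setminus Z$, where $Z$ is nonempty and relatively closed in $\Delta_m$. The idea is to use a skew coupling that damps everything except one line depending on $w$. A convex penalty then damps this line too, exactly when $w\notin Z$.

**Step 1. We prove (i).**

By Lemma 3.2, the nonexpansive mapping $P_w=\sum_iw_iJ_i$ has weight $w$. Along its orbits, the distance to each point of $\Theta$ is nonincreasing. Hence $P_w^nx$ converges to a point of $\Theta$ if and only if $\inf_n\operatorname{dist}(P_w^nx,\Theta)=0$. This infimum is a $1$-Lipschitz function of $x$. If $\{x^j\}$ is dense in $H$, Lemma 3.3 gives

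$$\mathcal G=\bigcap_{j,k\ge1}\ \bigcup_{n\ge1}\{w\in\Delta_m:\operatorname{dist}(P_w^nx^j,\Theta)<1/k\}.$$

Each set in braces is open.

**Step 2. We encode $Z$ by a convex cone.**

Write $|\cdot|$ for the Euclidean norm. For $w$ in the closed simplex, define $v(w)\in\mathbb R^{m+2}$ and a linear map $\Lambda_w:\mathbb R\times\mathbb R^m\times\mathbb R\to\mathbb R^m\times\mathbb R$ by

$$v(w)=(1,w,|w|^2),\qquad\Lambda_w(a,u,b)=(u-aw,\ b-\langle w,u\rangle).$$

Then $\Lambda_w$ depends affinely on $w$, $\|\Lambda_w\|\le2$, and $\ker\Lambda_w=\mathbb Rv(w)$. Let $\Gamma$ be the closed convex cone generated by $v(Z)$.

Suppose that $w\in\Delta_m\setminus Z$, and put $d=\operatorname{dist}(w,Z)>0$. The linear functional

$$(a,u,b)\mapsto b-2\langle w,u\rangle+(|w|^2-d^2)a$$

takes the value $|w'-w|^2-d^2$ at $v(w')$. So it is nonnegative on $\Gamma$ and negative at $v(w)$. Since also $a\ge0$ on $\Gamma$, we have $\Gamma\cap\ker\Lambda_w=\{0\}$. By homogeneity and compactness of the unit sphere, there is $\kappa=\kappa(w)$ such that

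$$|\zeta|^2\le\kappa\big(|\Lambda_w\zeta|^2+\operatorname{dist}(\zeta,\Gamma)^2\big),\quad\forall\zeta\in\mathbb R^{m+2}.\tag{3.7}$$

**Step 3. We define the mappings.**

Let $H_0=\ell^2(\mathbb R^{m+2})\oplus\ell^2(\mathbb R^{m+1})$, with elements $z=(x,y)$. We write $x_k\in\mathbb R^{m+2}$ for the entries of $x$, and $x^1,\dots,x^{m+2}\in\ell^2$ for its scalar components. Let $Q$ multiply the $k$th entries by $\omega_k$, and define $\|\cdot\|_Q$ as before. Let $\Lambda_w$ act entry by entry, so that it commutes with $Q$. With $f$ from Lemma 3.6, put

$$g(x)=\frac12\sum_k\omega_k\operatorname{dist}(x_k,\Gamma)^2,$$

$$\Phi(x,y)=\sum_{l=1}^{m+2}f(x^l)+g(x)+\frac12\|Qx\|^2+\frac12\|y\|_Q^2,$$

$$\Omega_w(x,y)=(Q\Lambda_w^*y,\,-Q\Lambda_wx),\qquad V_w=\nabla\Phi+\Omega_w.$$

The operator $\Omega_w$ is skew-adjoint, and $\|\Omega_wz\|\le2\|Qz\|$. The gradient of $g$ has entries $\omega_k(x_k-P_\Gamma x_k)$, where $P_\Gamma$ is the metric projection, and $|x_k-P_\Gamma x_k|\le|x_k|$. Hence $\Phi$ is convex and nonnegative, $\Phi(0)=0$, and $\nabla\Phi$ is $3$-Lipschitz. Estimating term by term gives

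$$|\langle V_wz,z'\rangle|\le5\|z\|_Q\|z'\|_Q,\tag{3.8}$$

where $\nabla\Phi$ contributes $3$ and $\Omega_w$ contributes $2$.

Put

$$X=\langle V_wz-V_wz',z-z'\rangle=\langle\nabla\Phi(z)-\nabla\Phi(z'),z-z'\rangle.$$

Lemma 2.2 gives $\|\nabla\Phi(z)-\nabla\Phi(z')\|^2\le3X$. The last two terms of $\Phi$ give $\|Q(z-z')\|^2\le X$. Consequently

$$\|V_wz-V_wz'\|^2\le6X+8X=14X,$$

and $0$ is the only zero of $V_w$. Define

$$T_i=I-\frac1{14\nu}V_{\mathbf 1_i},\qquad i=1,\dots,m.$$

Then $I-T_i$ is $\nu$-inverse-strongly monotone, $T_i$ is firmly nonexpansive, and $\operatorname{Fix}(T_i)=\{0\}$. Since $V_w$ is affine in $w$, we have $\sum_iw_i(I-T_i)=V_w/(14\nu)$ for $w\in\Delta_m$. By Corollary 3.5 and a change of time, $\sum_iw_iT_i$ is norm convergent exactly when the following equation is:

$$\dot z=-V_wz.\tag{3.9}$$

**Step 4. If $w\in Z$, then (3.9) is not norm convergent.**

Let $v=v(w)$, whose coordinates $v_l$ are positive. Define $\hat z(t)=(\hat x(t),0)$ by $\hat x^l(t)=v_lc(t)$. Every entry of $\hat x(t)$ is a nonnegative multiple of $v\in\Gamma\cap\ker\Lambda_w$. Therefore

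$$\Omega_w\hat z=0,\qquad\Phi(\hat z)=|v|^2\Big(f(c)+\frac12\|Qc\|^2\Big).$$

Apply Lemma 3.6(3) at $x^l/v_l$, multiply by $v_l^2$ and sum over $l$. For every $z=(x,y)$ this gives

$$-\langle\dot{\hat z},z-\hat z\rangle\le\sum_lf(x^l)+|v|^2\varepsilon(t)\le\Phi(z)+|v|^2\varepsilon(t).$$

Let $z$ solve (3.9) with $z(t_0)=\hat z(t_0)$. We have $\langle\Omega_wz,z-\hat z\rangle=\langle\Omega_w(z-\hat z),z-\hat z\rangle=0$. By convexity of $\Phi$,

$$\frac12\frac d{dt}\|z-\hat z\|^2\le\Phi(\hat z)-\Phi(z)-\langle\dot{\hat z},z-\hat z\rangle\le\Phi(\hat z)+|v|^2\varepsilon(t).$$

The right side is integrable by Lemma 3.6, and it does not depend on $t_0$. Hence $\sup_{t\ge t_0}\|z(t)-\hat z(t)\|\to0$ as $t_0\to\infty$. If all solutions of (3.9) converged, then $\hat z$ would converge by Lemma 2.3. This contradicts Lemma 3.6(2).

**Step 5. If $w\in\Delta_m\setminus Z$, then (3.9) is norm convergent.**

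Let $z=(x,y)$ be any solution. Since $\frac12\frac d{dt}\|z\|^2=-\langle\nabla\Phi(z),z\rangle\le-\Phi(z)$, the solution is bounded and

$$\int_0^\infty\big(g(x)+\|y\|_Q^2\big)\,dt<\infty.\tag{3.10}$$

To control $x$ we differentiate a mixed term, as in the method of hypocoercivity [14]. From $\dot y=-Qy+Q\Lambda_wx$ and (3.8),

$$\begin{aligned}\frac d{dt}\langle\Lambda_wx,y\rangle&=\|\Lambda_wx\|_Q^2-\langle Q\Lambda_wx,y\rangle-\langle V_wz,(\Lambda_w^*y,0)\rangle\\&\ge\|\Lambda_wx\|_Q^2-12\|z\|_Q\|y\|_Q.\end{aligned}$$

By (3.7), $\|x\|_Q^2\le\kappa(\|\Lambda_wx\|_Q^2+2g(x))$. Combining these two estimates with $12\kappa\|z\|_Q\|y\|_Q\le\frac12\|z\|_Q^2+72\kappa^2\|y\|_Q^2$, we get

$$\frac12\|z\|_Q^2\le\kappa\frac d{dt}\langle\Lambda_wx,y\rangle+2\kappa g(x)+(1+72\kappa^2)\|y\|_Q^2.$$

The mixed term is bounded, so (3.10) implies

$$\int_0^\infty\|z\|_Q^2\,dt<\infty.\tag{3.11}$$

We finish with a Cauchy argument in the spirit of Bruck's theorem on even functions [15]. By (3.8), $\|\dot z\|\le5\|z\|_Q$, so $\dot z\in L^2$. Thus $z(t+h)-z(t)\to0$ for each fixed $h>0$. Again by (3.8),

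$$\begin{aligned}-\frac d{dt}\|z(t+h)-z(t)\|^2&=2\langle V_wz(t+h)-V_wz(t),z(t+h)-z(t)\rangle\\&\le20\big(\|z(t+h)\|_Q^2+\|z(t)\|_Q^2\big).\end{aligned}$$

Integrating from $t$ to infinity gives

$$\|z(t+h)-z(t)\|^2\le40\int_t^\infty\|z\|_Q^2.$$

The bound does not depend on $h$, and it tends to zero by (3.11). Hence $z(t)$ converges in norm.

**Step 6. We prove (ii) and (iii).**

If $G=\Delta_m$, take $T_i=(1-1/\nu)I$. Otherwise write $\Delta_m\setminus G=\bigcup_\iota Z_\iota$ with each $Z_\iota$ nonempty and relatively closed. In (ii) countably many sets suffice. In (iii) use singletons.

Let $T_i^\iota$ be the mappings constructed for $Z_\iota$. Let $T_i=\bigoplus_\iota T_i^\iota$ act on the Hilbert sum of copies of $H_0$, which in (ii) is isometric to $\ell^2$. These mappings are well defined because $\|T_i^\iota z\|\le\|z\|$, and they inherit the properties in Step 3.

If $w\notin G$, Step 4 provides a divergent orbit of $\sum_iw_iT_i$ in one summand. If $w\in G$, Step 5 shows that each component of each orbit converges, necessarily to the unique fixed point $0$. The norm of each component is nonincreasing, so the whole orbit converges to $0$ by dominated convergence. Corollary 3.5 completes the proof. □

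The first consequence is that (1.4) cannot be replaced by a coarser invariant.

**Corollary 3.8.** *Fix $N\ge1$ and $\beta,\xi>0$, and consider (1.3) with $x_{n+1}=z_n$ and constant parameters satisfying (i)–(iii) of Theorem 3.4.*

*For every $G_\delta$ set $G\subset\Delta_{N+2}$ there are data on $\ell^2$ as in that theorem for which the iteration is norm convergent exactly when its effective weight belongs to $G$. Consequently, two parameter choices are norm convergent for exactly the same data if and only if their vectors (1.4) are proportional.*

*Proof.* Take mappings $T_1',\dots,T_{N+2}'$ from Theorem 3.7(ii), with $\nu=\max\{1,\beta,\xi\}$. Put $C=H$, $F=0$, $\varphi=0$ and $M=0$, so that $E=0$. Put $A=I-T_1'$, $B=I-T_2'$ and $T_i=T_{i+2}'$, and apply Theorem 3.4. Two distinct effective weights $w,w'$ are separated by $G=\Delta_{N+2}\setminus\{w\}$. □

**Corollary 3.9.** *Consider pairs $T_1,T_2$ of firmly nonexpansive mappings with a common fixed point, and let $0<t<1$.*

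1. *There is a pair on $\ell^2$ for which $tT_1+(1-t)T_2$ is norm convergent exactly when $t$ is irrational. For this pair, no finite composition containing both mappings is norm convergent.*
2. *A pair for which $tT_1+(1-t)T_2$ is norm convergent exactly when $t$ is rational exists on some Hilbert space, but on no separable one.*
3. *For every set $P$ of positive integers there is a pair on $\ell^2$ such that, for $k\ge1$, $T_1^kT_2$ is norm convergent exactly when $k\in P$.*

*Proof.* Use Corollary 3.5 and Theorem 3.7. Complements of countable sets are $G_\delta$, while the rationals in $(0,1)$ are not, by Baire's theorem. For (3), remove from $(0,1)$ the numbers $k/(k+1)$ with $k\notin P$. □

The skew term $\Omega_w$ is essential, because subdifferentials show no dependence on the weights.

**Theorem 3.10.** *If $\mathcal A_1,\dots,\mathcal A_m$ are subdifferentials of proper lower semicontinuous convex functions with a common minimizer, then $\mathcal G=\emptyset$ or $\mathcal G=\Delta_m$.*

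*Proof.* Here $D_i=\nabla h_i$, where $h_i$ is the Moreau envelope [16], normalized to have minimum $0$. Put $h_w=\sum_iw_ih_i$. Let $w\in\mathcal G$ and $w'\in\Delta_m$, and choose $\sigma,\sigma'>0$ with $h_{w'}\le\sigma h_w\le\sigma'h_{w'}$.

Let $\dot x=-\nabla h_{w'}(x)$. For $p\in\Theta$ we have $\frac12\frac d{dt}\|x-p\|^2\le-h_{w'}(x)$, so $h_{w'}(x)$ is integrable. The solution of $\dot y=-\sigma\nabla h_w(y)$ with $y(t_0)=x(t_0)$ converges, and

$$\frac12\frac d{dt}\|x-y\|^2\le h_{w'}(y)-h_{w'}(x)+\sigma h_w(x)-\sigma h_w(y)\le\sigma'h_{w'}(x).$$

Let $t_0\to\infty$ and apply Lemma 2.3. □

Finally, we examine two hypotheses of Theorem 3.4.

*Remark 3.11.* Condition (3.5) cannot be replaced by convergence of the parameters. Fix constant parameters with effective weight $w$, and take the data constructed in Corollary 3.8 for $G=\Delta_{N+2}\setminus\{w\}$. Choose admissible values $r^{(k)}\to r$ with $r^{(k)}\ne r$. Each of them gives norm convergence to $0$.

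Use these values in successive blocks. Make the $k$th block so long that the orbits of the first $k$ points of a fixed dense sequence end it with norm below $1/k$. All steps are nonexpansive and fix $0$, so every orbit tends to $0$. Yet the effective weights converge to $w\notin\mathcal G$. We do not claim that the exponent $2$ in (3.5) is optimal.

*Example 3.12.* There is a Lipschitz quasi-nonexpansive mapping $T$ on $\ell^2$ with $\operatorname{Fix}(T)=\{0\}$ such that $S_\gamma=\gamma T+(1-\gamma)I$ is norm convergent for $0<\gamma<1/2$, but not for $\gamma=1/2$.

Use the points $c_j$ from Lemma 3.6. The set $O=\{c_j\}$ is closed, because $c_j$ tends weakly to $0$ and $\inf_j\|c_j\|>0$. By (3.6),

$$\|c_i-c_j\|\ge\langle b_i,c_i-c_j\rangle\ge\ell_i\ge\ell_j\qquad(i<j).\tag{3.12}$$

So the functions $\chi_j(x)=(1-3\|x-c_j\|/\ell_j)_+$ have disjoint supports. Put $h(x)=\min\{1,\operatorname{dist}(x,O)\}$ and

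$$Tx=(1-h(x))\Big(x-2\sum_j\chi_j(x)\langle b_j,x\rangle b_j\Big).$$

On the support of $\chi_j$ we have $|\langle b_j,x\rangle|\le4\ell_j/3$. Thus each summand is $5$-Lipschitz and the sum is $10$-Lipschitz. Since $1-h$ has bounded support, $T$ is Lipschitz. Also $\|Tx\|\le(1-h(x))\|x\|$ and $Tc_j=c_j-2\ell_jb_j$. Hence $\operatorname{Fix}(T)=\{0\}$ and $T$ is quasi-nonexpansive. As $S_{1/2}c_j=c_{j+1}$, the mapping $S_{1/2}$ is not norm convergent.

Now let $0<\gamma<1/2$ and $x_{n+1}=S_\gamma x_n$. Since $\|x_{n+1}\|\le(1-\gamma h(x_n))\|x_n\|$, either $x_n\to0$ or $\sum_n\operatorname{dist}(x_n,O)<\infty$. Consider the second case. Put $\mu=\min\{2\gamma,1-2\gamma\}$, and let $L$ be a Lipschitz constant of $S_\gamma$. By (3.12), for every $j$,

$$\mu\ell_j\le\operatorname{dist}(S_\gamma c_j,O)\le\operatorname{dist}(x_{n+1},O)+L\|x_n-c_j\|.$$

We also have $\|x_{n+1}-x_n\|\le(1+L)\|x_n-c_j\|+\ell_j$. Eliminating $\ell_j$ and taking the infimum over $j$ shows that $\sum_n\|x_{n+1}-x_n\|<\infty$. So $\{x_n\}$ converges in both cases.

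Take this $T$ in (1.3) with $N=1$, $\alpha_n=0$, $C=H$ and $F,\varphi,A,B,M$ all zero. The choices $r=\delta=\lambda=\gamma=1/4$ and $r=\delta=\lambda=\gamma=1/2$ have the same effective weight, but only the first is norm convergent. Thus Theorem 3.4 does not extend to Lipschitz quasi-nonexpansive mappings.
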